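\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{Robust Verification of Markov Chains with Nondegenerate Noise at the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the number of simulations needed to bound the probability that a black-box Markov chain on $\R^d$ reaches an unsafe set, in the worst case over a continuum of initial states. Bandit methods rely on smoothness of this probability, and the exponent in their worst-case cost grows with $d$. We replace smoothness by a condition on the noise. Within distance $\delta$ of the initial set, steps must be at most $\delta/8$ and there must be no unsafe state. In the collar between the initial set and this enlargement, steps must have nondegenerate densities and a drift dominated by the noise. The kernel may be discontinuous everywhere.

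Under these conditions, $O(S\eps^{-2}\log(1/\eta))$ simulations return, with confidence $1-\eta$, a value that is at least the worst case over the initial set minus $\eps$, and at most the worst case over its enlargement. Here $S$ is the volume of the collar in units of $\delta^d$. The constant depends on $d$ and on the nondegeneracy, but not on the horizon or the step size. For convex initial sets and long horizons, the bound is optimal up to this constant.

If the noise condition also holds inside the initial set and the steps are a small enough fraction of $\delta$, a tree-based verifier certifies the initial set itself, with no smoothness parameter. It uses $\tilde O(\eps^{-2})$ simulations when the hitting probability is smooth with a quadratic peak and the safety margin $\eps$ exceeds a multiple of the squared step length. We show that this rate can fail when either of the last two conditions is dropped.
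\end{abstract}

\section{Introduction}
Estimating the failure probability of a stochastic system from one initial state, to accuracy $\eps$, takes $O(\eps^{-2})$ simulations however complicated the system is. Verification asks for a bound over all initial states. Musavi, Sun, Mitra, Dullerud and Shakkottai~\cite{source} cast this as a bandit problem with a continuum of arms and solved it with HOO-MB, a batched form of hierarchical optimistic optimization~\cite{hoo}. Their guarantee has order $\eps^{-(d_m+2)}$, up to logarithms, where $d_m$ is a near-optimality dimension. It requires smoothness parameters of the hitting probability. They ask how such parameters could be obtained from partial knowledge of the model.

Related methods need similar information. Error bounds for finite abstractions use Lipschitz constants of the kernel~\cite{abate,soudjani}. Optimizers that adapt to unknown smoothness~\cite{poo,stroquool} give no certificate. Certified optimizers, whose instance-dependent cost is now well understood, are given a Lipschitz bound~\cite{bachoc,montbrun,zhao}. For general functions some such bound is unavoidable, since a narrow peak can hide between the samples, and Lipschitz functions need order $\eps^{-(d+2)}$ samples in the worst case~\cite{ksu}. Random sampling of initial states needs no smoothness, but it controls only an average or all but a fraction of the states~\cite{tempo,dietrich}. The usual passage from there to the worst case again uses a Lipschitz constant~\cite{esfahani}.

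A hitting probability, however, is not a general function. Its value at a state is at most the average of its values one step later. If the chain is noisy, a high value at one state therefore forces high values on a set of substantial volume nearby. We turn this observation into three results.

(1)~Suppose the chain has short, nondegenerate steps with small drift in a collar of width $\delta$ around the initial set (Assumption~\ref{as:collar}). Then the worst-case probability is at most the average of the highest $c/S$ fraction of the probabilities in the collar, where $S$ is the normalized volume of the collar (Proposition~\ref{pr:sq}). This gives an algorithm with cost $O(S\eps^{-2}\log(1/\eta))$ in every fixed dimension (Theorem~\ref{th:robust}). Its upper bound is valid for the initial set itself. The bound is conservative only to the extent that some state within distance $\delta$ is worse. This kind of slack is familiar from $\delta$-complete decision procedures~\cite{gao}.

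(2)~Suppose the noise condition also holds in the initial set, and the steps are small (Assumption~\ref{as:full}). Then the smoothness term in the upper confidence bounds of HOO can be replaced by a measured quantity. The resulting verifier is sound for every such chain, and its cost adapts to the actual regularity (Theorem~\ref{th:tree}). At a smooth quadratic peak it attains the Monte Carlo rate, up to logarithms, for margins above a multiple of the squared step length.

(3)~The first bound is optimal for convex initial sets and long horizons (Theorem~\ref{th:lower}). The second is optimal up to logarithms on an example with a flat maximum, which also shows that the slack $\delta$ cannot simply be removed from the first (Theorem~\ref{th:exact}).

The main tool is a mean value inequality for Markov chains (Lemma~\ref{l:mv}). Its analogue for elliptic equations with measurable coefficients is Trudinger's local maximum principle~\cite{trudinger}. Discrete estimates of this kind are known on meshes~\cite{kuo} and for symmetric kernels with a uniform component~\cite{arroyo}. We need a version without symmetry, without a lower bound on the density, and with state-dependent step sizes. We prove it by the sliding paraboloid method~\cite{cabre,savin}. Our sampling scheme combines median elimination~\cite{evendar} with Levin's multiscale allocation of work (see~\cite{goldreich}), and resembles smart sampling~\cite{smart} and Hyperband~\cite{hyperband}. To our knowledge, mean value inequalities have not been used before to bound the cost of black-box verification.

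\section{Model and problem statement}
Let $(X_t)$ be a time-homogeneous Markov chain on $\R^d$ with a Borel kernel. Let $\Theta$ be a nonempty compact set of initial states, $\U$ a Borel unsafe set, and $k\in\mathbb N\cup\{\infty\}$ a horizon. We write $p(x)=p_k(x)$ for the probability that the chain started at $x$ visits $\U$ within $k$ steps. A \emph{simulation} starts at a state $x$ of our choice and returns a Bernoulli verdict with mean $p(x)$. The \emph{step} at $x$ is $\xi=X_1-x$, given $X_0=x$.

Balls $B(x,r)$ are closed and Euclidean, and $|A|$ is the volume of $A$. For $\delta>0$ put
\[
\Theta^\delta=\{x:\dist(x,\Theta)\le\delta\},\qquad \Col=\Theta^\delta\setminus\Theta,\qquad S=\frac{|\Col|}{|B(0,\delta/4)|}\ge1 .
\]
We call $\Col$ the \emph{collar}. For a cube of side $D\ge\delta$, $S$ has order $(D/\delta)^{d-1}$. Our algorithms start simulations in $\Theta^\delta$.

\begin{definition}
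Let $\Lambda\ge1$. The chain is \emph{$(\Lambda,\delta)$-diffusive} on $A\subseteq\R^d$ if there is a function $\ell:A\to(0,\infty)$ with $\inf_A\ell>0$ such that, at every $x\in A$, the step has a density $q_x$ and
\begin{equation}\label{eq:diff}
q_x(z)\le \Lambda\,\ell(x)^{-d}\Big(1+\frac{|z|}{\ell(x)}\Big)^{-d-3},\qquad |\E\xi|\le\frac{\Lambda\,\ell(x)^2}{\delta}.
\end{equation}
\end{definition}
The first inequality says that the step is spread out at its own scale $\ell(x)$. The second says that noise dominates drift over distances of order $\delta$. Nothing relates the kernels at two different states. Neither the algorithms nor the bounds use $\ell$.

\begin{assumption}\label{as:collar}
The set $\U$ is disjoint from $\Theta^\delta$. Steps from $\Theta^\delta$ have length at most $s$, for some $s\le\delta/8$. The chain is $(\Lambda,\delta)$-diffusive on $\Col$.
\end{assumption}
Inside $\Theta$ the chain may be deterministic, and outside $\Theta^\delta$ it is arbitrary. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\Lambda$, and $\eta\in(0,1/4]$.

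\paragraph{Verification.} Let $p^*=\sup_\Theta p$ and $p^\delta=\sup_{\Theta^\delta}p$. \emph{Robust verification} asks for a number $\hat y$ such that
\begin{equation}\label{eq:robust}
p^*-\eps\le\hat y\le p^\delta
\end{equation}
with probability at least $1-\eta$. Thus $\hat y+\eps$ is a statistical certificate for $p^*$.

\emph{Exact verification} concerns a threshold $\theta\in(0,1]$. A verifier is \emph{sound} for a class of chains if, on every chain of the class with $p^*>\theta$, it answers ``safe'' with probability at most $\eta$. Its cost is the number of simulations it needs to give that answer on a safe chain.

\subsection{A simple example}
Consider $X_{t+1}=X_t+h\,b(X_t)+\sqrt h\,\sigma(X_t)w_t$, where the $w_t$ are independent and uniform in the unit ball. The Borel function $b$ may contain switching logic or a neural network. Suppose that on $\Theta^\delta$ the singular values of $\sigma(x)$ lie in $[\gamma(x),10\gamma(x)]$, that $|b(x)|\le\gamma(x)^2/\delta$, and that $\gamma$ is bounded away from $0$ and $\infty$. For all small $h$, the conditions on the steps hold with $\ell=\sqrt h\,\gamma$ and with $\Lambda$ depending only on $d$. In general $p$ is discontinuous. The bound of Theorem~\ref{th:robust} is the same for all such $b$, $\sigma$ and $h$, and for all $k$.

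\section{Verification with a Mean Value Inequality}
For a bounded measurable function $f$, a distribution $\mu$ and $\alpha\in(0,1]$, define
\[
\SQ_\alpha(f,\mu)=\inf_{t\in\R}\Big\{t+\frac1\alpha\int(f-t)_+\,d\mu\Big\}.
\]
This is the \emph{superquantile}, or conditional value at risk: the mean of the top $\alpha$ fraction of the values of $f$~\cite{rockafellar}. Section~\ref{sec:search} shows how to reach a superquantile with few samples. Section~\ref{sec:analysis} shows that a superquantile bounds the worst case. Section~\ref{sec:tree} applies both facts to the cells of a tree.

\subsection{Searching for a superquantile}\label{sec:search}
A large superquantile can come from many good states or from a few excellent ones. The latter are harder to draw but cheaper to recognize. Algorithm~\ref{al:sq} tries every such balance, and compares the results by their lower confidence bounds.

We use median elimination~\cite{evendar} as a subroutine. Given $M$ arms with observations in $[0,1]$ and $e\in(0,1)$, it takes $O(M/e^2)$ samples and returns, with probability at least $9/10$, an arm whose mean is within $e$ of the best.

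\begin{algorithm}[ht]
\caption{Superquantile search with parameters $\mu$, $\alpha$ and $\eps\in(0,1]$.}\label{al:sq}
\begin{algorithmic}[1]
\For{every integer $j\ge0$ with $e_j:=2^j\eps/6<1$}
\State draw $M_j=\lceil3\cdot2^j(j+1)(j+2)/\alpha\rceil$ states independently from $\mu$
\State select one of them, $x_j$, by median elimination with accuracy $e_j$
\State take $\lceil\ln(20(j+1)(j+2))/(2e_j^2)\rceil$ fresh observations at $x_j$
\State $y_j\gets$ (their mean) $-\,e_j$
\EndFor
\State \Return the pair $(\hat x,\hat y)=(x_j,y_j)$ with the largest $y_j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:search}
Suppose observations lie in $[0,1]$, are independent given the states, and have mean $f(x)$ at $x$. Algorithm~\ref{al:sq} takes $O(1/(\alpha\eps^2))$ observations, and with probability at least $3/4$,
\[
\SQ_\alpha(f,\mu)-\eps\le\hat y\le f(\hat x).
\]
If $\mu$ is concentrated on $A$, the median of $\lceil8\ln(1/\eta)\rceil$ independent outputs $\hat y$ lies in $[\SQ_\alpha(f,\mu)-\eps,\ \sup_Af]$ with probability at least $1-\eta$.
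\end{lemma}
The proof is in Appendix~\ref{app:search}.

\subsection{Analysis of the sample complexity}\label{sec:analysis}
Call $v$ \emph{subharmonic} at $x$ if $v(x)\le\E v(x+\xi)$. For $x\notin\U$ and $k\ge1$,
\begin{equation}\label{eq:sub}
p_k(x)=\E p_{k-1}(x+\xi)\le\E p_k(x+\xi).
\end{equation}
So $p$ is subharmonic outside $\U$ for every horizon, the case $k=0$ being trivial. By Jensen's inequality, so is $(p-t)_+$ for every $t$.

\begin{lemma}[Mean value inequality]\label{l:mv}
There is $K=K(d,\Lambda)\ge1$ with the following property. Let $B=B(x_0,r)$ with $r\le\delta$. Suppose the chain is $(\Lambda,\delta)$-diffusive on $B$, with steps of length at most $r/2$ there. If $v:B\to[0,\infty)$ is bounded, Borel, and subharmonic on $B(x_0,r/2)$, then
\[
v(x_0)\le\frac K{|B|}\int_Bv .
\]
\end{lemma}
A single step gives this inequality with a constant of order $(r/\ell(x_0))^d$. The point of the lemma is that $K$ does not depend on the step size. To prove it, we lower paraboloids onto the graph of $v$. Subharmonicity prevents paraboloids with distant vertices from touching at nearby points. The contact points must then be spread over a large volume, and $v$ is large on average around each of them. The full proof is in Appendix~\ref{app:mv}.

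\begin{proposition}\label{pr:sq}
Under Assumption~\ref{as:collar}, let $\mu$ be uniform on $\Col$ and $\alpha=1/(KS)$. Then $p^*\le\SQ_\alpha(p,\mu)\le p^\delta$.
\end{proposition}
\begin{proof}
Let $\mathcal L=\{x:3\delta/8\le\dist(x,\Theta)\le\delta/2\}$. Steps are at most $\delta/8$, so an execution from $\Theta$ must visit $\mathcal L$ before it reaches $\U$. Apply the strong Markov property at the first visit. Since $p_k$ is nondecreasing in $k$, this gives $p^*\le\sup_{\mathcal L}p$.

For $x_0\in\mathcal L$, the ball $B(x_0,\delta/4)$ lies in $\Col$. Lemma~\ref{l:mv}, applied to $v=(p-t)_+$ on this ball, gives
\[
p(x_0)\le t+KS\int(p-t)_+\,d\mu\qquad\text{for every }t .
\]
This proves the first inequality. For the second, take $t=p^\delta$. \qed
\end{proof}

\begin{theorem}\label{th:robust}
Under Assumption~\ref{as:collar}, for every horizon $k$ and every $\eps\in(0,1]$, robust verification~\eqref{eq:robust} can be solved with
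\[
C\,S\,\eps^{-2}\ln(1/\eta)
\]
simulations. The algorithm is given only $\Theta,\delta,\Lambda,\eps$ and $\eta$. With $O(\eps^{-2}\ln^2(1/\eta))$ more simulations it also returns a state $\bar x\in\Theta^\delta$ such that $p(\bar x)\ge p^*-2\eps$ with probability at least $1-2\eta$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:search} with the $\mu$ and $\alpha$ of Proposition~\ref{pr:sq}, and return the median. With probability at least $1-\eta$, one of the $\lceil8\ln(1/\eta)\rceil$ states $\hat x$ satisfies $p(\hat x)\ge p^*-\eps$. Estimate all of them to accuracy $\eps/2$, with joint failure probability $\eta$, and let $\bar x$ be the empirical best. \qed
\end{proof}

\subsection{Exact verification with a tree}\label{sec:tree}
The first inequality in~\eqref{eq:diff} has two consequences. For some $c_1=c_1(d,\Lambda)\in(0,1]$ and every unit vector $u$,
\begin{equation}\label{eq:mom}
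\E|\xi|^2\le C\ell(x)^2,\qquad \E|u\cdot\xi|\ge c_1\ell(x).
\end{equation}
The first follows by integration. The second holds because $u\cdot\xi$ has density at most $C/\ell(x)$. Put $\rho_0=c_1^2\delta/(4\Lambda)$.

\begin{assumption}\label{as:full}
Assumption~\ref{as:collar} holds with a known $s\le\rho_0/4$, and the chain is $(\Lambda,\delta)$-diffusive on all of $\Theta^\delta$.
\end{assumption}

Let $\Sigma=\{x\in\Theta:\dist(x,\R^d\setminus\Theta)\le s\}$. An execution cannot leave $\Theta$ without visiting $\Sigma$, so $p^*=\sup_\Sigma p$ as in Proposition~\ref{pr:sq}.

Take nested grids of closed cubes with diameters $\rho_0,\rho_0/2,\dots,\rho_02^{-H}$, where the last diameter lies in $[4s,8s)$. The \emph{cells} are the cubes that meet $\Sigma$, and the smallest ones are the \emph{leaves}. Let $n$ be the number of cells and $n_0$ the number of largest cells. A cell $Q$ with center $z$ and diameter $\rho=\rho_Q$ has the surrounding ball $B_Q=B(z,\rho)\subseteq\Theta^\delta$.

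The \emph{test} of $Q$ runs in stages $m=1,2,\dots$. Stage $m$ has accuracy $e=2^{-m}$, and each of its first two steps has failure probability $\eta/(2nm(m+1))$.
\begin{enumerate}
\item Estimate $p$ to accuracy $e$, by sample means $\hat p$, at $z$ and at $z+\rho u_i$ for the coordinate vectors $u_i$. Put $a_i=(\hat p(z+\rho u_i)-\hat p(z))/\rho$ and $\kappa=2\Lambda|a|/(c_1^2\delta)$.
\item Let $f(x)=p(x)-a\cdot(x-z)+\kappa|x-z|^2$. Compute the median $\hat y$ of Lemma~\ref{l:search} for $f$, with accuracy $e$, with $\mu$ uniform on $B_Q$, and with $\alpha=2^{-d}/K$. Observations of $f$ are shifted verdicts, rescaled to $[0,1]$.
\item Put $U_Q=\hat y+e+\max_{x\in Q\cap\Theta}a\cdot(x-z)$. If $U_Q\le\theta$, mark $Q$ as \emph{certified}.
\end{enumerate}
The number $U_Q$ plays the role of the $U$-value of HOO-MB, but it contains no smoothness parameter.

\begin{algorithm}[ht]
\caption{Tree verifier with parameters $\theta$, $\eta$, $\delta$, $\Lambda$ and $s$.}\label{al:tree}
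\begin{algorithmic}[1]
\While{some leaf lies in no certified cell}
\State choose such a leaf
\State advance the tests of this leaf and of its ancestors by one simulation each
\EndWhile
\State \Return ``safe''
\end{algorithmic}
\end{algorithm}

The cost is governed by two quantities that the algorithm does not know, the \emph{margin} and the \emph{roughness} of a cell:
\[
g_Q=\theta-\sup_{Q\cap\Theta}p,\qquad
\omega_Q=\inf_{T\text{ affine}}\Big\{\sup_{B_Q}|p-T|+\frac{|\nabla T|\,\rho_Q^2}{\delta}\Big\}.
\]
A \emph{cover} is a set of cells such that every leaf lies in one of them.

\begin{theorem}\label{th:tree}
There is $C_*=C_*(d,\Lambda)$ such that, under Assumption~\ref{as:full}, the following hold together with probability at least $1-\eta$.
\begin{enumerate}
\item[(i)] If Algorithm~\ref{al:tree} answers ``safe'', then $p^*\le\theta$.
\item[(ii)] If $\mathcal Q$ is a cover whose cells all satisfy $g_Q>0$ and $g_Q\ge C_*\omega_Q$, then it answers ``safe'' after at most
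\[
C\,(H+1)\sum_{Q\in\mathcal Q}\frac1{g_Q^2}\ln\frac{2n}{\eta\,g_Q}
\]
simulations.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:peak}
Under Assumption~\ref{as:full}, suppose that $\omega_Q\le L\rho_Q^2$ for all cells. Suppose also that $p(x)\le\theta-\eps-\lambda|x-x^*|^2$ on $\Theta$, for some $x^*$ and some $\lambda,\eps>0$. If $\eps\ge64C_*Ls^2$, then with probability at least $1-\eta$ Algorithm~\ref{al:tree} answers ``safe'' after at most
\[
C\,\big(n_0+(1+L/\lambda)^{d/2}\big)\,\eps^{-2}\,(H+1)\ln\frac{2n}{\eta\eps}
\]
simulations.
\end{corollary}
The proofs are in Appendix~\ref{app:tree}. The condition on $\omega_Q$ holds if $\nabla p$ is $L$-Lipschitz and $|\nabla p|\le L\delta/2$ on $\Theta^\delta$. The algorithm is not told $L$, $\lambda$ or $\eps$, and it remains sound when the conditions of the corollary fail.

\subsection{Discussion of the parameters}
\textbf{The width $\delta$.} The drift condition limits $\delta$ to the order of the noise variance divided by the drift. A system with weak noise needs a thin collar, and then $S$ is large.

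\textbf{The constant $\Lambda$.} This is the partial knowledge of the model that replaces the smoothness parameters. Any valid upper bound can be used, and $K$ can be computed from the proof of Lemma~\ref{l:mv}. We have not optimized $K$. The inequality $\hat y\le p^\delta$ holds even if $\Lambda$ is wrong.

\textbf{Unbounded noise.} Suppose~\eqref{eq:diff} holds on $\Col$, the horizon is finite, and a step from $\Theta^\delta$ exceeds $\delta/8$ with probability at most $\beta\le1/2$. Condition these steps on $|\xi|\le\delta/8$. This at most doubles the density, and leaves a drift of at most $2(|\E\xi|+8\E|\xi|^2/\delta)$. So the conditioned chain is diffusive with a larger $\Lambda$. By coupling, its hitting probability is within $k\beta$ of $p$ everywhere. Hence $p^*\le\SQ_\alpha(p,\mu)+2k\beta$, and Theorem~\ref{th:robust} holds with the additional error $2k\beta$. For Gaussian steps, $\beta$ is exponentially small in $(\delta/\sup\ell)^2$.

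\section{Lower bounds and comparison}
In this section $\Lambda\ge\Lambda_0:=\max\{1,2^{2d+3}/|B(0,1)|\}$, and constants depend only on $d$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
Let $\Theta$ be convex, $0<s\le\delta/8$ and $\eps\le1/400$. Let $k$ be infinite or sufficiently large. An algorithm that solves~\eqref{eq:robust} with at most $N$ simulations for every chain satisfying Assumption~\ref{as:collar} must have
\[
N\ge c\,S\,\eps^{-2}\ln(1/\eta).
\]
This holds even if it observes entire executions and knows the kernel on $\Theta^\delta$.
\end{theorem}
So, in the worst case, an unknown and discontinuous kernel near $\Theta$ costs only a constant factor more than a known random walk. By contrast, enlarging $\Theta$ does not help for general Lipschitz objectives, whose hard instances are interior bumps on a flat background.

\begin{theorem}\label{th:exact}
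Let $d\ge2$, $\Theta=[0,1]^d$, $\delta\le1$, $0<s\le\delta/8$ and $k=\infty$. Consider the chains that satisfy Assumption~\ref{as:collar} and are $(\Lambda,\delta)$-diffusive on all of $\Theta^\delta$. One of them has $p(x)=1/2+x_1/8$ on $\Theta^\delta$ and the following properties, for every verifier that is sound for this class at the threshold $\theta=5/8+\eps$.
\begin{enumerate}
\item[(i)] If $0<\eps<s^2/(8\delta)$, the verifier declares this chain safe with probability at most $\eta$, however many simulations it uses.
\item[(ii)] If $0<\eps\le c\delta$ and the verifier declares this chain safe from at most $N$ verdicts with probability at least $1-\eta$, then
\[
N\ge c\,(\delta\eps)^{-(d-1)/2}\,\eps^{-2}\ln(1/\eta).
\]
\end{enumerate}
\end{theorem}
For this chain, $g_Q\ge\eps$ and $\omega_Q\le\rho_Q^2/(8\delta)$. Suppose Assumption~\ref{as:full} holds and $\eps$ exceeds a suitable multiple of $s^2/\delta$. Then the cells of one level, with diameter of order $\sqrt{\delta\eps}$, form a cover as in Theorem~\ref{th:tree}(ii). There are $O((\delta\eps)^{-(d-1)/2})$ of them. For fixed $\Lambda$, Algorithm~\ref{al:tree} therefore matches (ii) up to logarithms, and stops working only at the scale where (i) shows that every verifier must.

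\section{Conclusions}
For chains with short nondegenerate steps and small drift around the initial set, the worst-case hitting probability is bounded by a superquantile. Robust verification then costs $O(S\eps^{-2}\log(1/\eta))$ simulations with no continuity assumption, which is optimal for convex initial sets and long horizons. With noise inside the initial set as well, the same inequality gives a sound tree search that needs no smoothness parameter.

The dimension leaves the exponent of $\eps$ but remains in $S$ and in the constants. Some noise condition is necessary, since for a deterministic chain $p$ can be the indicator of a single execution. We have not treated noise that acts on only some coordinates, or parameter synthesis, where~\eqref{eq:sub} has no evident analogue.

\appendix
\section{Appendix: Proof of Lemma~\ref{l:search}}\label{app:search}
Round $j$ takes $O((j+1)(j+2)2^{-j}/(\alpha\eps^2))$ observations, and this is summable in $j$.

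Write $V=\SQ_\alpha(f,\mu)\in[0,1]$ and $t=V-\eps/2$. By the definition of $V$, we have $\int(f-t)_+d\mu\ge\alpha\eps/2$. Put
\[
G_j=\{f>t+(2^j-1)\eps/2\}=\{f>V-\eps+3e_j\}.
\]
Then
\[
\frac{\alpha\eps}2\le\int_0^\infty\mu\{f-t>u\}\,du\le\frac\eps2\sum_{j\ge0}2^j\mu(G_j).
\]
Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, some $j$ has $\mu(G_j)\ge\alpha2^{-j}/((j+1)(j+2))$. As $G_j$ is nonempty, $3e_j<2$, so this round is executed.

Its $M_j$ states miss $G_j$ with probability at most $\exp(-3)<1/20$. Median elimination fails in this round with probability at most $1/10$. By Hoeffding's inequality and a union bound, with probability at least $9/10$ every round $i$ has $f(x_i)-2e_i\le y_i\le f(x_i)$. Outside these three failure events, $\hat y\le f(\hat x)$ and
\[
\hat y\ge y_j\ge(V-\eps+3e_j)-e_j-2e_j=V-\eps .
\]
Finally, among $R$ independent runs, at least half fail with probability at most $\exp(-R/8)$. This gives the claim about the median. \qed

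\section{Appendix: Proof of Lemma~\ref{l:mv}}\label{app:mv}
Assume $v(x_0)>0$, and extend $v$ by zero outside $B$. Steps from $B(x_0,r/2)$ stay in $B$, so subharmonicity there is unaffected.

\paragraph{Step 1: normalization.} Let
\[
A=\sup_{|z-x_0|<r/2}v(z)\,(r/2-|z-x_0|)^d\ \ge\ v(x_0)(r/2)^d .
\]
Choose $z_0$ at which this expression is at least $A/2$, and put $t=(r/2-|z_0-x_0|)/2$. On $B(z_0,t)$ we have $v\le A/t^d\le2^{d+1}v(z_0)$. It suffices to prove $\int v\ge c\,v(z_0)t^d$, because $v(z_0)t^d\ge2^{-d-1}A$.

Set $w(z)=v(z_0+tz)/v(z_0)$, and divide the steps and $\ell$ by $t$. The density bound and~\eqref{eq:mom} are unchanged. Since $t\le\delta$, the drift bound gives $|\E\xi|\le\Lambda\ell^2$. On the unit ball $B_1$, the function $w$ is subharmonic and at most $M:=2^{d+1}$, and $w(0)=1$. We must show that $I:=\int w\ge c$. We may assume $I\le1$.

\paragraph{Step 2: contact points.} Let $\gamma=1/(8\sqrt M)$ and $\tau=\min\{1/4,\inf_{B_1}\ell^2\}>0$. For $|y|\le\gamma$ define
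\[
m(y)=\sup_{z\in B_1}\big(w(z)-16M|z-y|^2\big),\qquad \psi_y(z)=m(y)+16M|z-y|^2 .
\]
Taking $z=0$ gives $m(y)\ge3/4$. So $\psi_y\ge0$ everywhere, and $\psi_y\ge w$ on $B_1$. Choose a \emph{contact point} $x(y)\in B_1$ with $\psi_y(x(y))\le w(x(y))+\tau$. Then $w(x(y))\ge1/2$ and $|x(y)-y|\le1/4$, and hence $|x(y)|\le1/2$.

At a contact point $x$, we have $1/2\le\E w(x+\xi)\le\Lambda\ell(x)^{-d}I$. If some contact point has $\ell(x)\ge c_1/(2\Lambda)$, this gives $I\ge c$. So assume that $\ell(x)<c_1/(2\Lambda)$ at all of them. Then $|\E\xi|\le c_1\ell(x)/2$, and~\eqref{eq:mom} gives, for every unit vector $u$,
\begin{equation}\label{eq:pos}
\E(u\cdot\xi)_+=\tfrac12\big(\E|u\cdot\xi|+u\cdot\E\xi\big)\ge c_1\ell(x)/4 .
\end{equation}

\paragraph{Step 3: nearby contact points have nearby vertices.} Let $x=x(y)$, $x'=x(y')$ and $\ell=\ell(x)$. We claim that
\begin{equation}\label{eq:lip}
|x-x'|\le c_1\ell/8\quad\Longrightarrow\quad|y-y'|\le C\ell .
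\end{equation}
Assume $y\ne y'$. The function $g=\psi_y-\psi_{y'}$ is affine. Its gradient is $Gu$, where $G=32M|y-y'|$ and $u$ is a unit vector. Also $g(x')\ge w(x')-(w(x')+\tau)=-\tau$. Hence $g(x+\xi)\ge G(u\cdot\xi-c_1\ell/8)-\tau$, where $\xi$ is the step at $x$. By~\eqref{eq:pos},
\begin{equation}\label{eq:low}
\E g_+(x+\xi)\ge Gc_1\ell/8-\tau .
\end{equation}
For an upper bound, note that everywhere
\[
g_+\le\psi_y-w+w\mathbf 1_{\R^d\setminus B_1}.
\]
On $B_1$ this holds because both paraboloids lie above $w$. Off $B_1$ it holds because both are nonnegative. We evaluate the three terms at $x+\xi$ and take expectations.
\begin{itemize}
\item $\E\psi_y(x+\xi)=\psi_y(x)+32M(x-y)\cdot\E\xi+16M\E|\xi|^2\le w(x)+\tau+C\ell^2$.
\item $\E w(x+\xi)\ge w(x)$.
\item Leaving $B_1$ requires $|\xi|>1/2$, and there~\eqref{eq:diff} gives $q_x\le2^{d+2}\Lambda\ell^2$. So the last term contributes at most $C\ell^2I\le C\ell^2$.
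\end{itemize}
Thus $\E g_+(x+\xi)\le\tau+C\ell^2$. Together with~\eqref{eq:low} and $\tau\le\ell^2$, this gives $G\le C\ell$ and proves~\eqref{eq:lip}.

\paragraph{Step 4: covering.} The balls $B(x(y),c_1\ell(x(y))/40)$ have bounded radii. By the Vitali covering lemma, they contain a countable disjoint subfamily $(D_i)$ whose fivefold dilates cover all contact points. Write $x_i=x(y_i)$ for the center of $D_i$, and $\ell_i=\ell(x_i)$. By~\eqref{eq:lip}, the balls $B(y_i,C\ell_i)$ cover $B(0,\gamma)$. Therefore $\sum_i|D_i|\ge c$.

Let $\mathcal Mw$ be the Hardy--Littlewood maximal function of $w$. For $z\in D_i$ we have $|z-x_i|\le\ell_i$, so~\eqref{eq:diff} and subharmonicity give
\[
\tfrac12\le w(x_i)\le C\int w(\zeta)\,\ell_i^{-d}\Big(1+\frac{|\zeta-z|}{\ell_i}\Big)^{-d-3}d\zeta\le C\,\mathcal Mw(z).
\]
The last step holds because the weight is radially decreasing and has bounded integral. The weak maximal inequality $|\{\mathcal Mw>a\}|\le C\|w\|_1/a$ (see~\cite{stein} for both facts) now gives $c\le\sum_i|D_i|\le CI$. \qed

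\section{Appendix: Proofs of Theorem~\ref{th:tree} and Corollary~\ref{co:peak}}\label{app:tree}
Fix a cell $Q$ and a stage with accuracy $e=2^{-m}$. We have $|a|\rho\le\sqrt d$, and $\kappa\rho^2\le|a|\rho/2$ because $\rho\le\rho_0$. So the observations of $f$ on $B_Q$ lie in a known interval of length at most $4\sqrt d$. Superquantiles commute with increasing affine maps. By Lemma~\ref{l:search}, the stage therefore costs at most $C4^m\ln(2nm(m+1)/\eta)$ simulations.

Give each test its own stream of simulations. With probability at least $1-\eta$, every stage of every test succeeds. We argue on this event.

\paragraph{Soundness.} For $x\in B_Q$, inequalities~\eqref{eq:diff}, \eqref{eq:sub} and~\eqref{eq:mom} give
\[
\E f(x+\xi)-f(x)\ge\ell(x)^2\Big(-\frac{\Lambda|a|}\delta-\frac{2\kappa\rho\Lambda}\delta+\kappa c_1^2\Big)\ge0,
\]
by the choices of $\rho_0$ and $\kappa$. For $x\in Q$, apply Lemma~\ref{l:mv} to $(f-t)_+$ on $B(x,\rho/2)\subseteq B_Q$. This is allowed because $s\le\rho/4$. We obtain $f(x)\le\SQ_\alpha(f,\mu)\le\hat y+e$. Hence $p\le U_Q$ on $Q\cap\Theta$. When the algorithm stops, the certified cells cover $\Sigma$, so $p^*=\sup_\Sigma p\le\theta$. This proves (i).

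\paragraph{Cost.} Let $T$ be affine with gradient $b$, and put $\omega=\sup_{B_Q}|p-T|$. The finite differences satisfy $|a-b|\rho\le2\sqrt d\,(\omega+e)$. So on $B_Q$,
\[
|p(x)-a\cdot(x-z)-T(z)|\le D:=\omega+2\sqrt d\,(\omega+e).
\]
It follows that
\[
\hat y\le\sup_{B_Q}f\le T(z)+D+\kappa\rho^2,\qquad
\max_{x\in Q\cap\Theta}a\cdot(x-z)\le\sup_{Q\cap\Theta}p-T(z)+D .
\]
Also $\kappa\rho^2\le C|b|\rho^2/\delta+|a-b|\rho/2$. Adding these bounds and taking the infimum over $T$ gives
\[
U_Q\le\sup_{Q\cap\Theta}p+\tfrac12C_*(e+\omega_Q)
\]
for a suitable $C_*\ge1$. A cell with $g_Q>0$ and $g_Q\ge C_*\omega_Q$ is therefore certified once $e\le g_Q/C_*$. This takes at most $N_Q=Cg_Q^{-2}\ln(2n/(\eta g_Q))$ simulations of its test.

In each iteration of Algorithm~\ref{al:tree}, the chosen leaf lies in some $Q\in\mathcal Q$. This cell is not yet certified, and its test advances. So there are at most $\sum_{Q\in\mathcal Q}N_Q$ iterations, each with $H+1$ simulations. This proves (ii). \qed

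\paragraph{Proof of Corollary~\ref{co:peak}.} All margins are at least $\eps$. Let $\mathcal Q$ consist of the maximal cells with $g_Q\ge C_*L\rho_Q^2$. Leaves have diameter less than $8s$, so they satisfy this inequality and $\mathcal Q$ is a cover. Its largest cells contribute at most $n_0\eps^{-2}$ to $\sum g_Q^{-2}$.

Any other $Q\in\mathcal Q$, of diameter $\rho$, has a parent with margin less than $4C_*L\rho^2$. That parent contains a point $x$ with $\eps+\lambda|x-x^*|^2<4C_*L\rho^2$. So each level has at most $C(1+L/\lambda)^{d/2}$ such cells, and they occur only when $C_*L\rho^2>\eps/4$. Each contributes at most $(C_*L\rho^2)^{-2}$. The sum over the levels is geometric, and is at most $C(1+L/\lambda)^{d/2}\eps^{-2}$. \qed

\section{Appendix: Proofs of Theorems~\ref{th:lower} and~\ref{th:exact}}\label{app:lower}
We use the following chains. On $\Theta^\delta$ the step is uniform on $B(0,s/2)$, possibly shifted by a vector of length at most $s^2/\delta$. Such steps have length at most $s$, and satisfy~\eqref{eq:diff} with $\ell=s$ and $\Lambda=\Lambda_0$. There are two absorbing states far from $\Theta$, one of which forms $\U$. From any other $x\notin\Theta^\delta$ the chain flips a coin. It jumps to $\U$ with probability $\phi(x)$, and otherwise to the safe absorbing state. The exit time $\tau$ from $\Theta^\delta$ is almost surely finite, and $p_\infty(x)=\E\phi(X_\tau)$ on $\Theta^\delta$.

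We also use the standard change of measure argument~\cite{kaufmann}. If an event has probability at least $1-\eta$ under one chain and at most $\eta$ under another, then the Kullback--Leibler divergence between the two laws of the observations is at least $\ln(1/(2.4\eta))\ge c\ln(1/\eta)$. By the chain rule, this divergence is the expected sum of the divergences of the individual simulations.

\paragraph{Proof of Theorem~\ref{th:lower}.} Use unshifted steps, and let $R^2=32(4d+9)$. Take a maximal $3R\delta$-separated set $z_1,\dots,z_m$ in $\partial\Theta$. The balls $B(z_i,(3R+1)\delta)$ cover $\Col$, so $m\ge cS$. The balls $A_i=B(z_i,R\delta)$ are disjoint.

We first show that the walk from $z_i$ has $X_\tau\in A_i$ with probability at least $1/32$. By convexity, there is a unit vector $u$ with $u\cdot(x-z_i)\le\delta$ on $\Theta^\delta$. Run the unstopped walk for $J=\lceil16(d+2)\delta^2/s^2\rceil$ steps. The variable $Y=u\cdot(X_J-z_i)$ is symmetric, and has variance $V\ge4\delta^2$. Its fourth moment is at most $3V^2+s^2V\le4V^2$. The Paley--Zygmund inequality gives $\Pr(Y>\delta)\ge1/16$. By Doob's inequality, the walk leaves $A_i$ by time $J$ with probability at most $(4d+9)/R^2=1/32$. This proves the claim.

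Chain $0$ has $\phi=1/2$, so $p^\delta\le1/2$. Chain $i$ has $\phi=1/2+96\eps\mathbf 1_{A_i}$, so $p_\infty(z_i)\ge1/2+3\eps$. For large $k$ it has $p^*\ge1/2+2\eps$. The event $\{\hat y\le1/2\}$ therefore separates chain $0$ from every chain $i$.

An execution contains at most one coin flip. Let $N_i$ count the flips made in $A_i$. The divergence between chains $0$ and $i$ is at most $C\eps^2\E_0N_i$, even when entire executions are observed. Hence $\E_0N_i\ge c\,\eps^{-2}\ln(1/\eta)$ for each $i$, while $\sum_iN_i\le N$. \qed

\paragraph{Proof of Theorem~\ref{th:exact}.} Let $T(x)=1/2+x_1/8$. The reference chain has unshifted steps, and $\phi$ equal to $T$ clipped to $[1/4,7/8]$. The clipping does not affect exit points. By optional stopping, $p=T$ on $\Theta^\delta$. Let $F$ be the face $x_1=1$ of $\Theta$, and $u_1$ the first coordinate vector.

(i) For $y\in F$, shift the step at the single state $y$ by $(s^2/\delta)u_1$. The new chain has $p(y)=5/8+s^2/(8\delta)>\theta$. Almost surely, no execution visits $y$ after time $0$. On the reference chain, only countably many states have positive probability of ever being chosen as a starting state. Since $F$ is uncountable, we can choose $y$ outside this set. The verifier then has the same law on both chains, and soundness gives the claim.

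(ii) Fix a smooth $\chi:\R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. For $y\in F$ put
\[
T_y(x)=T(x)+2\eps\,\chi\big((x-y)/r\big),\qquad r=A\sqrt{\delta\eps}.
\]
Choose $A=A(d)$ large, and then $c$ small enough that $r\le\delta/2$ and $\eps\le1/16$. The added bump is then supported in $\Theta^\delta$, has gradient at most $1/16$, and has Hessian at most $1/(2\delta)$ in operator norm.

For $x\in\Theta^\delta$ and $\xi$ uniform on $B(0,s/2)$, consider the function
\[
t\mapsto\E T_y(x+tu_1+\xi)-T_y(x).
\]
Its derivative is at least $1/16$. By Taylor's formula, its value at $0$ is at most $s^2/(16\delta)$ in absolute value. So it has a unique zero $t(x)$, which is continuous in $x$ and satisfies $|t(x)|\le s^2/\delta$.

Shift the step at each $x\in\Theta^\delta$ by $t(x)u_1$. Then $T_y(X_t)$ is a bounded martingale until time $\tau$. The new chain therefore has $p=T_y$ on $\Theta^\delta$, and $p(y)=5/8+2\eps>\theta$. Its verdicts differ in law from those of the reference chain only for starting states in $B(y,r)$, where the divergence is at most $C\eps^2$ per simulation.

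On the reference chain, the verifier must thus start at least $c\,\eps^{-2}\ln(1/\eta)$ simulations in $B(y,r)$ in expectation. There are at least $(3r)^{-(d-1)}$ disjoint such balls centered on $F$. Summing over them gives the bound. \qed

\end{document}
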